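# A pseudo-polynomial lower bound for proportional response in Fisher markets with two elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far Zhang's convergence bounds for proportional response can be improved in Fisher markets with CES utilities whose exponents lie in $(0,1]$. When some buyer is linear, the known bounds are polynomial in a parameter $W$ that measures the range of the budgets and weights. We show that this dependence is necessary. For every $\eta>0$, there are an accuracy $\varepsilon>0$ and an exponent $\rho<1$ such that some markets mixing linear buyers with buyers of exponent $\rho$ need $W^{1-\eta}$ steps to reach an $\varepsilon$-approximate equilibrium from evenly split bids. This time is exponential in the number of buyers and goods, and $O(W\log n/\varepsilon^2)$ steps always suffice with $n$ goods. When the largest exponent is $1-\delta$, with $\delta$ small and $W$ large, we show that the worst-case time to a strong $\varepsilon$-approximate equilibrium, $\varepsilon\le 1/2$, is $\Theta(\delta^{-1}\log(W/\varepsilon\delta))$.

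## 1. Introduction

A market dynamics explains an equilibrium only if it gets there in reasonable time, for small participants as well as large ones. Proportional response is a leading candidate: every buyer repeatedly divides her budget in proportion to the utility that each good last gave her. Zhang [8] proved that it converges in Fisher markets with utilities $\sum_j(w_{ij}x_{ij})^{\rho_i}$, where each buyer has her own exponent $\rho_i\in(0,1]$.

Let $\rho_M$ be the largest exponent, and let $W$ be the range parameter defined in Section 2. Zhang states two rates. If $\rho_M=1$, all prices and utilities are within relative error $\varepsilon$ at some step among the first $O(W^3/\varepsilon^2)$. If $\rho_M=1-\delta<1$, all bids are within relative error $\varepsilon$ after $O(\delta^{-2}\log(W/\varepsilon))$ steps.

In both proofs, $W$ enters when a bound on a money-weighted potential is converted into a bound for the cheapest good and the poorest buyer. The conversion looks wasteful, since it allows all of the remaining error to sit with the smallest agents. We show that the dynamics can indeed move the error there and keep it there. With only two different exponents, it can take $W^{1-\eta}$ steps to reach a constant accuracy, which is exponential in the size of the market. Together with short upper bounds, this gives the best power of $W$ in the first rate and, for small $\delta$, the exact order of the second.

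The construction uses the fact that an exponent is also a memory span. A buyer with exponent $\rho$ responds to the prices of roughly the last $1/(1-\rho)$ steps, and a linear buyer responds to all past prices. A linear buyer who has been pushed away from her preferred good for a long time therefore stays away for a long time. Buyers with short memory, on the other hand, act as one-way valves for money. We use these valves to push $N$ linear buyers away simultaneously. As they recover, the small price differences that they cause add up along a path, and the sum pushes a poorer buyer away for $\Omega(N)$ times as long. Budgets shrink by only $O(N)$ in the process, and it can be repeated.

*Related work.* Birnbaum, Devanur and Xiao [3] identified proportional response in linear markets with mirror descent and improved Zhang's rate there. Cheung, Cole and Tao [4] extended this view to CES markets. For a money-weighted objective they prove the rate $O(1/s(t))$, where $s(t)$ is the clock defined below. Our upper bounds follow quickly from Zhang's potential identity and are in the same spirit; the main contribution is the lower bound. The example in [8] needs $\Omega(1/\varepsilon)$ steps in a market of fixed size. We know of no earlier lower bound for this dynamics that is polynomial in $W$ at constant accuracy. Exponential lower bounds are known for follow-the-regularized-leader in potential games [1], where the potential need not be convex.

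Charging in parallel and discharging in series is an old idea in circuit design, found in the Marx generator and in switched-inductor converters [2]. Our comparison of the dynamics with an idealized trajectory combines Zhang's potential with the relative entropy method [6]. Piecewise linear limits of a related process, the Sinkhorn algorithm, were obtained by Wang [7]. Our argument for markets with a common exponent resembles the contraction argument for unbalanced matrix scaling in [5].

Our hard markets use two exponents, both close to or equal to 1, and the constants are very large. The lower bound says nothing about markets in which every buyer is linear.

## 2. Preliminaries

*Fisher market.* There are $n\ge2$ goods in unit supply. Buyer $i$ has budget $b_i$ and utility $u_i=\sum_j(w_{ij}x_{ij})^{\rho_i}$, where $0<\rho_i\le1$. Every buyer values some good and every good is valued by some buyer. Rescaling so that $\sum_ib_i=1$ and $\sum_jw_{ij}=1$, put
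$$W_1=\frac1{\min_{w_{ij}>0}w_{ij}},\qquad W_2=\frac1{\min_ib_i},\qquad W=nW_1W_2 .$$
Bids $b_{ij}$ determine prices $p_j=\sum_ib_{ij}$ and allocations $x_{ij}=b_{ij}/p_j$. They form an equilibrium if every buyer gets a best affordable bundle. Stars denote equilibrium values.

*Approximate market equilibrium.* We use the two notions of [8]. The bids are an *$\varepsilon$-approximate equilibrium* if $|p_j/p_j^*-1|\le\varepsilon$ for all $j$, and every buyer gets at least $1-\varepsilon$ times the best utility she can afford at prices $\mathbf p$. They are a *strong $\varepsilon$-approximate equilibrium* if, for some equilibrium, $|b_{ij}-b^*_{ij}|\le\varepsilon b_{ij}^*$ for all $i,j$.

*Proportional response dynamics.* The update is
$$b_{ij}(t+1)=b_i\,\frac{(w_{ij}x_{ij}(t))^{\rho_i}}{u_i(t)} .$$
Our theorems concern the *even start* $b_{ij}(0)=b_i/n$. Define the *clock*
$$s(t)=\sum_{\tau=0}^{t-1}\rho_M^{-\tau},$$
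which equals $t$ when $\rho_M=1$. We need the following facts, where KL is the Kullback–Leibler divergence.

**Lemma 1** (Zhang [8]).

1. *If $b_{ij}(0)>0$ whenever $w_{ij}>0$, the dynamics converges to an equilibrium. Every equilibrium is a fixed point. Equilibrium prices and utilities are unique, and so are the bids if $\rho_M<1$.*
2. *We have $p_j^*\ge1/W$. If $\rho_M<1$ and $w_{ij}>0$, then $b^*_{ij}=\Omega(W^{-2/(1-\rho_M)})$.*
3. *Let $\Phi_i(t)=\mathrm{KL}(\mathbf b_i^*\|\mathbf b_i(t))$ and $\Psi(t)=\mathrm{KL}(\mathbf p^*\|\mathbf p(t))+\sum_i\frac{b_i}{\rho_i}\ln\frac{u_i^*}{u_i(t)}$. Then*
$$\sum_i\Phi_i(t+1)/\rho_i=\sum_i\Phi_i(t)-\Psi(t).$$

*Main results.* Our main theorem covers linear and strictly concave buyers at once.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\varepsilon>0$ and $0<\rho<r_0<1$ with the following property. For every $r\in[r_0,1]$ and every sufficiently large $X$, there is a market with exponents $\rho$ and $r$, with $O(\log X)$ buyers and goods, $W_1=O(1)$ and $W\le X$, in which $\mathbf b(t)$ is not an $\varepsilon$-approximate equilibrium for any $t$ with*
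$$s(t)\le X^{1-\eta}.$$
*If $r<1$, none of these bid vectors is a strong $\frac12$-approximate equilibrium either. The implied constants and the threshold for $X$ depend only on $\eta$.*

Taking $r=1$ gives a number of steps exponential in the number of buyers and goods. The power of $X$ cannot be raised above 1.

**Theorem 3.** *In every market and for every $\varepsilon\in(0,1)$, some $\mathbf b(t)$ with $s(t)\le48W\ln n/\varepsilon^2$ is an $\varepsilon$-approximate equilibrium.*

For strictly concave utilities we obtain the exact order in all three parameters.

**Theorem 4.** *Let $0<\varepsilon\le\frac12$ and $\rho_M=1-\delta<1$.*

1. *From step $O(\delta^{-1}\log\frac{W}{\varepsilon\delta})$ on, the bids are a strong $\varepsilon$-approximate equilibrium.*
2. *There are absolute constants $\delta_0,X_0>0$ such that, for all $\delta\le\delta_0$ and $X\ge X_0$, some market with $W\le X$ needs $\Omega(\delta^{-1}\log\frac{X}{\varepsilon\delta})$ steps to reach one.*
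3. *If all buyers have the same exponent, the bound in part 1 improves to $O(\delta^{-1}\log\frac{\log W}{\varepsilon\delta})$.*

Thus, at fixed $\varepsilon$ and fixed small $\delta$, a second exponent changes the time from $O(\log\log W)$ to $\Theta(\log W)$.

## 3. The lower bound proof

The proof of Theorem 2 has four steps. We build a market from a directed graph, describe an ideal trajectory in it, and show that the dynamics follows this trajectory. Finally we arrange the even start and count steps.

Throughout, $N$ is a sufficiently large integer and $\gamma>0$ is sufficiently small given $N$. We set
$$\rho=1-\gamma^2,\qquad r_0=1-\gamma^3,$$
and fix $r\in[r_0,1]$. Unless stated otherwise, implied constants depend only on $N$, and $o(\cdot)$ refers to $\gamma\to0$, uniformly in everything except $N$.

**1. The market.**

Consider a directed graph whose nodes are goods. Each good $j$ has a weight $\pi_j>0$ and a reference price $P_j=\pi_j/\gamma$. Each arc $e=(j\to j')$ is a buyer with a budget $c_e$, an exponent $\rho_e$ and a *threshold* $\theta_e$. She gives weight $P_j$ to $j$, weight $P_{j'}e^{-\gamma\theta_e}$ to $j'$, and weight zero to all other goods. Each good $j$ also has a buyer of exponent $r$ who values only $j$. Her budget is $P_j$ minus the budgets of the arcs leaving $j$, which is positive for small $\gamma$.

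The *flow* $f_e$ is the bid of $e$ on its head $j'$. Then $p_j=P_j+q_j$, where $q_j$ is the flow into $j$ minus the flow out of $j$. Define the *level* of a good, and the *drop* and *state* of an arc, by
$$v_j=\frac1\gamma\ln\frac{p_j}{P_j},\qquad d_e=v_j-v_{j'},\qquad \ell_e=\frac1\gamma\ln\frac{f_e}{c_e-f_e}.$$
In these variables proportional response is exactly
$$\ell_e(t+1)=\rho_e\big(\ell_e(t)+d_e(t)-\theta_e\big).\tag{1}$$

Our graph has groups $k=-1,0,\dots,4K+1$, with the following parameters.

| $k \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $N_k$ | $1$ | $1$ | $N$ | $1$ |
| $\alpha_k$ | $6N+1$ | $5N+1$ | $4N+1$ | $7N+1$ |
| $z_k$ | $2\alpha_k$ | $2\alpha_k$ | $10$ | $2\alpha_k$ |

Let $g=6+2/N$ and $\beta_k=\alpha_k-N$. Choose $c_k>0$ with $c_k=2N_{k+1}c_{k+1}$, so that $c_k/c_{k+4}=16N$. Group $k$ has goods $h_{k,i}$ and $a_{k,i}$ for $1\le i\le N_k$, each of weight $\pi_k=c_k/N^4$. The following arcs all have budget $c_k$:

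- *slow arcs* $h_{k,i}\to a_{k,i}$, with threshold $g$;
- *back arcs* $a_{k,i}\to h_{k,i}$, with threshold $z_k$;
- *series arcs* $a_{k,i}\to h_{k,i+1}$ for $i<N_k$, with threshold $2$;
- *coupling arcs* $a_{k,N_k}\to h_{k+1,i}$ and $a_{k+1,i}\to h_{k,1}$ for all $i\le N_{k+1}$, with threshold $\beta_k$, if $k\le 4K$.

Slow arcs have exponent $r$. All other arcs have exponent $\rho$ and are called *fast*. Every good lies on exactly one slow arc, and every fast arc goes from an $a$-good to an $h$-good.

The arcs at a good $j$ have total budget $O(\pi_j)$. Hence, at all times,
$$v_j=q_j/\pi_j+O(\gamma)=O(1).\tag{2}$$

For now we start from any state with $\ell_e(0)=\lambda_e+O(1/\gamma)$, where
$$\lambda_e=\begin{cases}-\gamma^{-2}&\text{for fast arcs,}\\ N\gamma^{-3}/4&\text{for the slow arc of group }0,\\ -g\gamma^{-3}&\text{for the other slow arcs.}\end{cases}\tag{3}$$
By (1) and (2), fast arcs then satisfy $|\ell_e(t)|=O(\gamma^{-2})$ at all times.

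Put $\omega_t=r^{-t}$, and shift the clock to $\sigma(t)=\gamma^{-3}+s(t)$. Then
$$\sigma(t+1)-\sigma(t)=\omega_t=1+(1/r-1)s(t)\le2\gamma^3\sigma(t).\tag{4}$$
The *charge* of a slow arc is $y_e(t)=\omega_t\ell_e(t)$. By (1),
$$y_e(t+1)-y_e(t)=\omega_t\,(d_e(t)-g).\tag{5}$$
So the charge changes at rate $d_e-g$ per unit of clock, whatever the value of $r$.

Call an arc *idle* if $\ell_e\le-\gamma^{-2}/2$. An idle arc has $f_e\le c_ee^{-1/(2\gamma)}=O(\gamma c_e)$.

**Lemma 5.**

1. *If a slow arc and all fast arcs at its two goods are idle, the slow arc is idle at the next step.*
2. *If a fast arc and the slow arcs at its ends are idle, the fast arc is idle at the next step.*
3. *There is $C=O(1)$ such that a fast arc is idle whenever the slow arcs at its ends have been idle for the preceding $C\gamma^{-2}$ steps.*

PROOF. In part 1, (2) gives $d_e=O(\gamma)$. In parts 2 and 3, note that the only arc leaving an $h$-good and the only arc entering an $a$-good are slow. If these are idle, the $h$-good has level at least $-O(\gamma)$ and the $a$-good has level at most $O(\gamma)$, so $d_e\le O(\gamma)$.

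All thresholds are at least 2, so in each case $\ell_e(t+1)\le\rho_e(\ell_e(t)-1)$. Since $\rho_e\ge1-\gamma^2$, this preserves idleness. For a fast arc, $\tau$ such steps give $\ell_e\le\rho^\tau O(\gamma^{-2})-\rho(1-\rho^\tau)\gamma^{-2}$, which proves part 3. $\square$

**2. An ideal trajectory.**

We first describe stationary patterns in which group $k$ loses charge and group $k+1$ gains it. Bars denote ideal quantities.

**Lemma 6.** *Let $0\le k\le4K$ and $I\in\{0,c_{k+1}\}$. There are levels $\bar v_j$ and flows $\bar f_e\in[0,c_e]$, supported within groups $k-1,k,k+1$, such that:*

1. *the net flow into each good $j$ is $\pi_j\bar v_j$;*
2. *each fast arc has $\bar d_e\le\theta_e$, with equality if $\bar f_e>0$;*
3. *the slow arcs have the following flows and rates.*

| group | $\bar f_e$ | $\bar d_e-g$ |
|---|---|---|
| $k$ | $c_k$ | $-(z_k+g)$ |
| $k+1$ | $I$ | $2N-g$ |
| $k-1$, if $k\equiv3 \pmod 4$ | in $[0,c_{k-1}]$ | $0$ |
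| any other | $0$ | $-g$ |

PROOF. View each group as a path $h_{k,1},a_{k,1},h_{k,2},\dots,a_{k,N_k}$. We assign levels as follows.

- In group $k$, the level starts at $-\alpha_k$, rises by $z_k$ along each slow arc and falls by 2 along each series arc. It ends at $\alpha_k$.
- In group $k+1$, the $h$-goods have level $N$ and the $a$-goods have level $-N$.
- If $k\equiv3$, then in group $k-1$ the level starts at $4N$, falls by $g$ along each slow arc and falls by 2 along each series arc. It ends at $-4N$, since $gN+2(N-1)=8N$.
- All other levels are zero.

These levels give the stated rates.

Call a fast arc *tight* if $\bar d_e=\theta_e$. The back and series arcs of group $k$ are tight, as are the coupling arcs between groups $k$ and $k+1$. The fast arcs inside group $k+1$, and those between groups $k+1$ and $k+2$, have negative drop.

If $k\not\equiv3$, the arcs between groups $k-1$ and $k$ have drop at most $\alpha_k=\beta_{k-1}$. If $k\equiv3$, these two arcs have drop $3N+1=\beta_{k-1}$ and are tight. In that case the series arcs of group $k-1$ are also tight, its back arcs have negative drop, and its arcs to and from group $k-2$ have drop at most $4N<\beta_{k-2}$. All remaining fast arcs have drop zero.

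We now define the flows, using no fast arcs except tight ones. Put $I+N\pi_{k+1}$ on each coupling arc between groups $k$ and $k+1$. This gives property 1 in group $k+1$. It also brings
$$\Lambda=N_{k+1}(I+N\pi_{k+1})\le0.51c_k$$
into the first good of group $k$, and takes $\Lambda$ out of its last good.

The levels of group $k$ sum to zero. So property 1 holds there if the net flow across each link of the path is $\Lambda-\pi_kV$, where $V$ is the sum of the levels before that link. If $N_k=1$, then $V=-\alpha_k$. If $N_k=N$, then $V=8i(i-N)$ after $a_{k,i}$, and $V=8i(i+1-N)-4N-1$ after $h_{k,i+1}$. In all cases $-9N^2\le V\le0$, so the required net flow lies in $[0,2c_k/3]$.

A series arc carries this net flow directly. A slow arc carries $c_k$, which leaves a surplus $J\in[c_k/3,c_k]$ to be returned. If $k\not\equiv3$, the back arc returns it. If $k\equiv3$, we return it through the two coupling arcs and the path of group $k-1$. The levels on that path also sum to zero, and their partial sums have absolute value at most $9N^2$. Property 1 therefore requires link flows within $9N^2\pi_{k-1}=18c_k/N^2$ of $J$. These lie in $[0,c_{k-1}]$, because $c_{k-1}=2c_k$. $\square$

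For a multiple $k$ of 4, we say that time $t$ is a *$k$-checkpoint* if, with $S=\sigma(t)$:

- (a) the charge of group $k$ lies in $[NS/5,NS/3]$, that of group $k+1$ lies in $[-8S,-S]$, and that of group $k-1$ is at most $-S/N$;
- (b) every arc with no end in group $k$ is idle;
- (c) the slow arcs of all groups beyond $k$ have been idle at all times up to $t$.

Each group in (a) has a single slow arc. By (3), time 0 is a 0-checkpoint.

Fix a $k$-checkpoint $t_0$ with $k<4K$, and let $S=\sigma(t_0)$. The *window* consists of groups $k-1,\dots,k+5$. For its slow arcs we define continuous, piecewise linear ideal charges $\bar y_e(\sigma)$. At $\sigma=S$ they equal the true charges in groups $k-1,k,k+1$, and they equal $-gS$ in the other groups.

For $i=0,1,2,3$ in turn, *phase $i$* applies the rates of Lemma 6 for group $k+i$ until the charge of that group reaches zero. All arcs of a group have the same ideal charge, so they reach zero together. Let $\sigma_{i+1}$ be the clock at the end of phase $i$. Finally, we apply the rates for group $k+4$ until $S'=(1+1/N)\sigma_4$.

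**Lemma 7.**

1. *$NS/2400\le S'=O(S)$.*
2. *At $S'$, the ideal charge of group $k+4$ lies in $[0.24NS',0.26NS']$, that of group $k+5$ lies in $[-7S',-4S']$, and that of group $k+3$ is at most $-5S'/N$.*
3. *Throughout $[S,S']$, groups $k-1$ and $k+5$ have ideal charge at most $-S/N$, and some group has ideal charge at least $S/N$.*
4. *On the second half of $[\sigma_4,S']$, every group of the window except $k+4$ has ideal charge at most $-S/N$.*

PROOF. Let $F_i$ be the charge of group $k+i$ when its phase begins, and put $F=F_0$. Phase $i$ lasts $T_i=F_i/(z_{k+i}+g)$, and
$$F_{i+1}=2NT_i-g\sigma_{i+1},$$
with an additional term of absolute value at most $8S$ when $i=0$. Write $\approx$ for equality up to a factor $1+O(1/N)$ with an absolute implied constant. Since $S\le5F/N$, we get successively
$$T_0\approx\frac F{12N},\quad F_1\approx\frac F6,\quad T_1\approx\frac F{60N},\quad F_2\approx\frac F{30},$$
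$$T_2\approx\frac F{480},\quad F_3\approx\frac{NF}{240},\quad T_3\approx\frac F{3360},\quad F_4\approx\frac{NF}{1680}.$$
Hence $S'\approx\sigma_4\approx F/420$, which gives part 1.

The three charges in part 2 are, in order, $F_4-(z_{k+4}+g)\sigma_4/N\approx NS'/4$, then $2\sigma_4-gS'$, and then $-g\sigma_4/N$. They satisfy the stated bounds.

The charge of group $k-1$ only decreases. That of group $k+5$ equals $-g\sigma$ until $\sigma_4$, and afterwards is at most its final value. During phase $i$, group $k+i$ has charge at least $S/N$ except possibly in the last $S/(4N)$ units of clock. During those, group $k+i+1$ has charge at least $F_{i+1}-S/2\ge S/2$. After $\sigma_4$, group $k+4$ has charge at least $0.24NS'$. This proves part 3.

Groups $k,\dots,k+3$ have nonpositive charge at $\sigma_4$ and then lose charge at rate $g$. With part 3, this proves part 4. $\square$

Split each of phases $0,\dots,3$ at the point where the rising charge crosses zero. This divides $[S,S']$ into nine *pieces*. On each piece, take the levels and flows of Lemma 6, with $I=0$ if the rising charge is negative and with $I$ equal to the full budget if it is positive. In the interior of a piece, each slow arc of the window then satisfies one of
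$$\bar y_e>0\text{ and }\bar f_e=c_e,\qquad \bar y_e<0\text{ and }\bar f_e=0,\qquad \bar y_e\equiv0.\tag{6}$$
The last case occurs only for group $k+2$ in phase 3. In the first two cases the slope of $\bar y_e$ has absolute value at least 1.

**3. The dynamics follows the ideal trajectory.**

Call an arc *inner* if both its ends are in the window, and *outer* otherwise.

**Lemma 8.** *At every $t\ge t_0$ with $\sigma(t)\le S'$, all outer arcs and the slow arcs of groups $k-1$ and $k+5$ are idle, and every inner slow arc satisfies*
$$|y_e(t)-\bar y_e(\sigma(t))|=o(S).$$

PROOF. Let $t^\dagger\ge t_0$ be the first time, if any, at which the slow arc of group $k-1$ or $k+5$ is not idle. By (b) and Lemma 5, all outer arcs are idle up to and including $t^\dagger$. It suffices to prove the estimate for $t\le t^\dagger$. Indeed, if $\sigma(t^\dagger)\le S'$, then the estimate, Lemma 7.3 and (4) give $\ell_e(t^\dagger)\le-\Omega(\gamma^{-3})$ for both arcs, a contradiction.

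Scale money so that $c_k=1$. All arc budgets and weights $\pi_j$ in the window are then $\Theta(1)$. The *error* is the maximum of $|y_e-\bar y_e|$ over inner slow arcs.

At $t_0$ the error is $O(\gamma S)$. To see this, note that by (3), (c) and Lemma 5.2, every arc touching groups $k+2,\dots,k+5$ has been idle since time 0. The slow arcs of those groups have therefore had $d_e=O(\gamma)$, and (3) and (5) give $y_e(t_0)=-gS+O(\gamma S)$.

Now consider a piece $[\sigma^-,\sigma^+]$. Suppose that the error at its first step is at most $\xi S$, where $\gamma\le\xi=o(1)$, and let $\zeta=\xi^{1/3}$. We show that the error is $O(\zeta S)$ throughout the piece and at the first step of the next piece. Nine applications of this claim prove the lemma.

Call an inner slow arc *frozen* if $|\bar y_e|$ is strictly decreasing on the piece. Call all other inner arcs, slow or fast, *free*. By Lemma 6.2 and (6), every free arc satisfies
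$$(f-\bar f_e)(\bar d_e-\theta_e)\le0\qquad\text{for all }f\in[0,c_e].\tag{7}$$

Follow the dynamics from the first step of the piece for as long as $\sigma(t)\le\sigma^+-2\zeta S$ and the error is at most $\zeta S$. At such a step, a frozen arc has $|\bar y_e|\ge2\zeta S$. So $y_e$ has the sign of $\bar y_e$, and by (4),
$$|\ell_e|\ge\zeta S/\omega_t\ge\gamma^{-2}.$$
By (6), it follows that $f_e-\bar f_e=O(\gamma)$ for frozen arcs.

For a free arc, define
$$D_e(\ell)=\frac{c_e}\gamma\ln(1+e^{\gamma\ell})-\bar f_e\ell .$$
This function is convex, with $D_e'(\ell_e)=f_e-\bar f_e$ and $D_e''\le\gamma c_e$. It also satisfies
$$0\le D_e(\ell)\le c_e/\gamma+(c_e-\bar f_e)\max(\ell,0)+\bar f_e\max(-\ell,0).\tag{8}$$

Let $E(t)=\omega_t\sum_{e\text{ free}}D_e(\ell_e(t))$. At the first step of the piece, a fast arc contributes $O(\omega_t\gamma^{-2})=O(\gamma S)$. A free slow arc contributes $O(\xi S)$, by (6) and (8). So $E$ starts at $O(\xi S)$.

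Convexity gives $D_e(\rho_e\ell)\le\rho_eD_e(\ell)+(1-\rho_e)D_e(0)$. We have $\omega_{t+1}\rho_e\le\omega_t$ and $(1-\rho_e)D_e(0)=O(\gamma)$. Using (1), Taylor's theorem and then (7),
$$\begin{aligned}\frac{E(t+1)-E(t)}{\omega_t}&\le\sum_{e\text{ free}}(f_e-\bar f_e)(d_e-\theta_e)+O(\gamma)\\&\le\sum_{e\text{ inner}}(f_e-\bar f_e)(d_e-\bar d_e)+O(\gamma)\\&=-\sum_{j\text{ in window}}\pi_j(v_j-\bar v_j)^2+O(\gamma).\end{aligned}$$
In the second line, the added frozen arcs contribute $O(\gamma)$. The last line collects terms by good. Since outer arcs are idle, (2) shows that the net inner flow into $j$ is $\pi_jv_j+O(\gamma)$, while the ideal net flow is $\pi_j\bar v_j$.

Summing over the steps followed so far, and using $E\ge0$ and $\sum_t\omega_t=O(S)$, we obtain
$$\sum_t\omega_t\|v(t)-\bar v\|^2=O(\xi S),$$
where the norm is taken over the window. By Cauchy–Schwarz, $\sum_t\omega_t\|v(t)-\bar v\|=O(\sqrt\xi\,S)$.

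Each of these steps ends inside the piece, by (4). So (5) shows that the error after each of them is $O(\sqrt\xi\,S)<\zeta S$. The run therefore stops only when the clock passes $\sigma^+-2\zeta S$. From then until the first step of the next piece, the clock advances by $O(\zeta S)$. Both true and ideal charges change at rate $O(1)$, so the error stays $O(\zeta S)$. $\square$

The small errors of Lemma 8 do not accumulate from one checkpoint to the next. The next ideal trajectory starts from the true charges of three single arcs, and all later groups are still undisturbed.

**Lemma 9.** *Let $t_1$ be the last time with $\sigma(t_1)\le S'$. Then $t_1$ is a $(k+4)$-checkpoint and $\sigma(t_1)\ge NS/2500$. At every time in $[t_0,t_1]$, some slow arc has $f_e\ge c_e/2$.*

PROOF. By (4), $\sigma(t_1)=S'-o(S)$. The bound on the clock and condition (a) follow from Lemmas 7.1, 7.2 and 8. Condition (c) follows from Lemma 8 and condition (c) at $t_0$.

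By Lemmas 7.4 and 8, all slow arcs outside group $k+4$ are idle during the second half of $[\sigma_4,S']$. By (4), this period contains $\Omega(\gamma^{-3})$ steps, so Lemma 5.3 gives (b).

Finally, by Lemmas 7.3 and 8, some slow arc has positive charge at each time. That arc has $f_e\ge c_e/2$. $\square$

**4. The even start and the number of steps.**

PROOF (THEOREM 2). We first realize (3) from the even start. For each arc $e$, choose integers $M_e,M_e'$, one equal to 1 and the other to $\lceil e^{\gamma|\lambda_e|}\rceil$, so that
$$\gamma^{-1}\ln(M'_e/M_e)=\lambda_e+O(1/\gamma).$$
Let $Q$ be the largest of these integers. It depends only on $N$ and $\gamma$.

Replace every good and every buyer by $Q$ copies, indexed modulo $Q$. Copy $\nu$ of a single-good buyer values copy $\nu$ of her good. Copy $\nu$ of arc $e$ values copies $\nu+1,\dots,\nu+M_e$ of the tail and copies $\nu+1,\dots,\nu+M_e'$ of the head. If the original weights were $w$ and $w'$, these copies get weights $wM_e^{1-1/\rho_e}$ and $w'(M_e')^{1-1/\rho_e}$.

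By symmetry, all copies of a good have the same price, and each buyer splits her spending evenly among the copies that she values. Spending $b$ in this way on $M$ copies of price $p$ yields utility
$$M\Big(wM^{1-1/\rho_e}\frac{b}{Mp}\Big)^{\rho_e}=(wb/p)^{\rho_e}.$$
So from step 1 on, the prices, utilities and total bids follow the dynamics of the original market.

At the even start, a buyer receives the same amount of every good. After one step, the ratio of her total bids on head and tail is therefore $(M'_ew'/M_ew)^{\rho_e}$. Since $\ln(w'/w)=O(1)$ and $(1-\rho_e)\lambda_e=O(1)$, this state satisfies (3). We use it as time 0 of the preceding analysis.

Next we locate the equilibrium. Consider a different symmetric run in which every arc starts idle. By Lemma 5, all arcs stay idle, and by Lemma 1.1 this run converges to an equilibrium. Hence $v_j^*=O(\gamma)$ for all $j$. If $r<1$, the unique equilibrium also has $f_e^*=O(\gamma c_e)$ for all $e$.

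Suppose that a slow arc has $x=f_e/c_e\ge1/2$. If $r<1$, the bids are then not a strong $\frac12$-approximate equilibrium. We claim that, for any $r\in[r_0,1]$, they are not an $\varepsilon$-approximate equilibrium with $\varepsilon=\gamma/4$.

If the price condition holds, then $|v_j|\le1/2$ for all $j$, so $d_e-g\le-5$. Let $B$ be the utility that this buyer would get at the current prices by spending her whole budget evenly on her tail goods. Her actual utility is
$$B\Big[(1-x)^r+\big(xe^{\gamma(d_e-g)}\big)^r\Big]\le B\,2^{1-r}\Big(\frac{1+e^{-5\gamma}}2\Big)^r\le(1-\gamma)B .$$
So the utility condition fails, which proves the claim. The even start itself is not an approximate equilibrium in either sense, because all its prices are equal.

Applying Lemma 9 $K$ times, we conclude that no step with $s(t)\le(N/2500)^K$ is an approximate equilibrium of the stated kinds. With constants now depending on both $N$ and $\gamma$, the market has $\Theta(K)$ buyers and goods, $W_1=O(1)$, and $W\le CK(16N)^K$ for some constant $C$.

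Choose $N$ so large that $N/2500\ge(16N)^{1-\eta/2}$, and then fix $\gamma$. Given $X$, take the largest $K$ with $CK(16N)^K\le X$. For large $X$ we have $(N/2500)^K\ge X^{1-\eta}$, which proves the theorem. $\square$

## 4. The rate of convergence

We now prove the matching bounds. By Lemma 1.3,
$$\rho_M^{-1}\sum_i\Phi_i(t+1)\le\sum_i\Phi_i(t)-\Psi(t).$$
At the even start, $\sum_i\Phi_i(0)\le\ln n$. Multiplying by $\rho_M^{-t}$ and summing gives
$$\sum_{t\ge0}\rho_M^{-t}\Psi(t)\le\ln n.\tag{9}$$
Write $U_i=u_i^{1/\rho_i}$, which is homogeneous of degree one.

**Lemma 10.** *If $x$ is any of the numbers $\ln(p_j(t)/p_j^*)$ or $\ln(U_i(t)/U_i^*)$, then $\min(x^2,|x|)\le3W\Psi(t)$.*

PROOF. Let $\varphi(z)=z-1-\ln z$, so that $\varphi(e^x)\ge\min(x^2,|x|)/3$. By homogeneity and the optimality of the equilibrium bundles, $b_iU_i/U_i^*\le\sum_jp_j^*x_{ij}$. Hence $\sum_ib_iU_i/U_i^*\le1$. Together with $\sum_jp_j=\sum_jp^*_j$, this gives
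$$\Psi\ge\sum_jp_j^*\,\varphi(p_j/p_j^*)+\sum_ib_i\,\varphi(U_i/U_i^*).$$
Every term is nonnegative, and every coefficient is at least $1/W$. $\square$

PROOF (THEOREM 3). Let $t$ be the first time with $\Psi(t)\le\varepsilon^2/(48W)$. By (9), it exists and satisfies $s(t)\le48W\ln n/\varepsilon^2$. By Lemma 10, every $p_j$ and $U_i$ is then within a factor $e^{\varepsilon/4}$ of its equilibrium value. The best value of $U_i$ affordable at these prices is at most $e^{\varepsilon/4}U_i^*$. So each buyer gets at least $e^{-\rho_i\varepsilon/2}\ge1-\varepsilon$ times her best affordable utility. $\square$

PROOF (THEOREM 4). In parts 1 and 3 we consider only pairs $i,j$ with $w_{ij}>0$, since all other bids vanish from step 1 on. By Lemma 1.2, there is $A=O(\delta^{-1}\log W)$ such that $A\ge\ln W$ and all the numbers $\mu_{ij}=\ln(b_i/b_{ij}^*)$ lie in $[0,A]$. As $\mathbf b^*$ is a fixed point,
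$$\ln\frac{b_{ij}(t+1)}{b_{ij}^*}=\rho_i\Big(\ln\frac{b_{ij}(t)}{b_{ij}^*}-\ln\frac{p_j(t)}{p_j^*}\Big)+\kappa_i(t),\tag{10}$$
where $\kappa_i(t)$ does not depend on $j$.

(1) Let $R=3W\ln n$. By (9) and Lemma 10, $|\ln(p_j(t)/p_j^*)|\le R\rho_M^{t/2}$. Let $\Delta_i(t)$ be the difference between the largest and the smallest value of $\ln(b_{ij}(t)/b^*_{ij})$ over $j$. Then $\Delta_i(0)\le A$, and (10) gives
$$\Delta_i(t+1)\le\rho_M\big(\Delta_i(t)+2R\rho_M^{t/2}\big).$$
Therefore $\Delta_i(t)\le\rho_M^{t/2}(A+2Rt)$. For $t\ge1$, both bid vectors of buyer $i$ sum to $b_i$, so $|\ln(b_{ij}(t)/b_{ij}^*)|\le\Delta_i(t)$. This is at most $\varepsilon/2$ from step $O(\delta^{-1}\log\frac W{\varepsilon\delta})$ on.

(2) Apply Theorem 2 with $\eta=1/2$, and put $\delta_0=\min(1-r_0,1/100)$ and $r=1-\delta$. Let $T$ be the worst-case number of steps. Since $s(T)\le r^{-T}/\delta\le e^{2\delta T}/\delta$, the theorem gives
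$$2\delta T\ge\ln(\delta\sqrt X).\tag{11}$$

Next take two buyers with equal budgets, exponent $r$, and weights proportional to $(2,1)$ and $(1,2)$. Here $W=12$, and the two prices are always equal. The logarithm of the ratio of a buyer's two bids at time $t$ is $(1-r^t)\mu$, where $\mu=r\ln2/\delta$. Her smaller bid thus exceeds its equilibrium value by the factor
$$\frac{1+e^{\mu}}{1+e^{(1-r^t)\mu}}\ge e^{r^t\mu/2}.$$
A strong $\varepsilon$-approximate equilibrium requires $r^t\mu/2\le\varepsilon$. Hence
$$2\delta T\ge\ln\frac1{3\varepsilon\delta}.\tag{12}$$
Adding (11) to twice (12) gives $6\delta T\ge\ln\frac{\sqrt X}{9\varepsilon^2\delta}\ge\frac12\ln\frac X{\varepsilon\delta}$.

(3) Let all exponents equal $r=1-\delta$. Define $Y_j(0)=0$ and
$$Y_j(t+1)=r\big(Y_j(t)+\ln(p_j(t)/p_j^*)\big).$$
By (10), the bids of buyer $i$ are proportional to $b_{ij}^*\exp(r^t\mu_{ij}-Y_j(t))$. For $t\ge1$ they sum to $b_i$, so
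$$\big|\ln(b_{ij}(t)/b^*_{ij})+Y_j(t)\big|\le\|Y(t)\|_\infty+r^tA.\tag{13}$$
The ratio $p_j(t)/p_j^*$ is a weighted average of the ratios $b_{ij}(t)/b^*_{ij}$ over $i$. Therefore
$$\|Y(t+1)\|_\infty\le r\big(\|Y(t)\|_\infty+r^tA\big).$$
This also holds at $t=0$, since $p_j(0)$ and $p_j^*$ both lie in $[1/W,1]$. By induction, $\|Y(t)\|_\infty\le tr^tA$. Now (13) gives $|\ln(b_{ij}(t)/b^*_{ij})|\le(2t+1)r^tA$, which is at most $\varepsilon/2$ from step $O(\delta^{-1}\log\frac{\log W}{\varepsilon\delta})$ on. $\square$

## 5. Conclusion

When buyers may have different elasticities, the global potential of [8] predicts the worst-case waiting time of the smallest agents almost exactly. In particular, no bound of the form $W^{1-\eta}f(\varepsilon)$ holds for proportional response in all CES markets with exponents in $(0,1]$.

In our examples, the accuracy $\varepsilon$ and the exponent $\rho$ depend on $\eta$. We do not know whether a single choice of both already forces $W^{1-o(1)}$ steps, or whether linear buyers mixed with buyers of exponent $1/2$ can be exponentially slow. The best joint dependence on $W$ and $\varepsilon$ in mixed markets with $\rho_M=1$ is also not determined by our results.
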